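\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vfi}{\varphi}
\newcommand{\lam}{\lambda}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of a corrected convergence theorem for extreme
$L^1$-multivariate expectiles with functional covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Di Bernardino, Lalo\"e and Pakzad state a convergence rate for a plug-in
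estimator of extreme $L^1$-multivariate expectiles given a functional covariate.
We show that their theorem cannot be proved at its stated strength, except
vacuously. One hypothesis, read literally, contradicts the others, and under its
natural asymptotic reading there are two different counterexamples. We then give
a short, self-contained proof of a corrected theorem. It covers every dependence
structure, with additional error terms, and yields the original conclusion under
explicit extra conditions. A change of variables turns the optimum system into a
monotone equation, which gives existence, uniqueness and stability of the
solution. The statistical part rests on one variance bound.
\end{abstract}

\section{Introduction}

Expectiles, introduced in \cite{NP}, are risk measures defined by an asymmetric
least squares problem. Maume-Deschamps, Rulli\`ere and Said extended them to
random vectors in \cite{MRS17}. In \cite{MRS18} they showed that, for equivalent
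heavy tails, the limit points of the normalized multivariate extreme expectiles
(MEEs) solve a nonlinear system. Beck, Di Bernardino and Mailhot \cite{BDM}
proposed to estimate the coefficients of this system and to minimize its squared
residual numerically.

Di Bernardino, Lalo\"e and Pakzad \cite{DLP} added a functional covariate. Their
main result, Theorem 5.1, asserts a rate at which the output of the minimization
converges. Their proof, the only one we know of, uses limit theorems for
functional quantile and Hill estimators \cite{GG,GSU} and for the conditional
copula process \cite{GOV}. It also uses Karamata's representation, the class
$\Pi$, convergence of the gradient of the loss, and a comparison of two
quasi-Newton trajectories. Everything we say about \cite{DLP} refers to the arXiv
version of March 2023.

Our aim is a simpler proof. \emph{We do not obtain the theorem as printed,
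because it is either vacuous or false}, according to how its hypothesis (II.1)
is read (Propositions \ref{prop:vacuous} and \ref{prop:false}). The printed rate
omits the sampling error of the tail dependence estimator. It also underestimates
the bias of the tail ratios when a second order parameter is zero. We prove
instead Theorem \ref{th:main}, which accounts for both. Remark \ref{rmk:rate}
gives conditions under which it returns exactly the printed conclusion.

The proof uses no result of \cite{DLP} and none of the tools listed above. It has
two parts. First, the residual of the system controls the distance to its
solution. This makes it unnecessary to follow the iterates of an algorithm, and
it proves the uniqueness that \cite{DLP} assumes. Second, empirical and true tail
regions are nested half-spaces, and the tail dependence function enters only
through an integral. Pointwise moment bounds therefore suffice.

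Several ideas are borrowed. Monotonicity is the limiting form of the convexity of
the score in \cite{MRS17}. Passing from a uniform bound on an estimating equation
to a bound on its approximate roots is standard \cite[Chapter 5]{vdV}. So are the
bracketing of an empirical quantile by deterministic ones and the projected
gradient method. Power-weighted bounds for empirical tail dependence functions
appear, in stronger forms and without covariates, in \cite{EHL,CEHZ}.

Sections \ref{sec:not}--\ref{sec:est} set out the model, the system and the
estimators. Section \ref{sec:main} states the theorem, deduces it from two
propositions and discusses the hypotheses. The propositions are proved in Section
\ref{sec:props}. Section \ref{sec:aux} contains the proofs of two lemmas and the
counterexamples.

\section{Notation and preliminaries}\label{sec:not}

Let $(\bm X,Y)$ take values in $\R^d\times E$, where $d\ge2$ and $E$ is a Polish
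normed space. Write $P_y$ for the law of $\bm X$ given $Y=y$. Its univariate
distribution functions $F_{j,y}$ are assumed continuous, and its bivariate ones
are denoted by $F_{j,k,y}$. We fix $y$ and usually omit it. Let $q_j$ be the
quantile function of $F_j$, and set
\[
U_j(t)=q_j(1-1/t),\qquad B_j(p)=\{z\in\R^d: z_j>q_j(1-p)\},
\]
so that $P_y(B_j(p))=p$. The norm $\|\cdot\|$ on $\R^d$ is Euclidean. The letter
$C$ denotes positive constants that do not depend on $n$. A \emph{box} is a
product of $d$ compact intervals of $(0,\infty)$.

\begin{definition}[Conditional tail model]\label{def:model}
There are $\gamma\in(0,1)$, $\rho_j\le0$, $c_j>0$ and $\mu>0$ such that:
\begin{itemize}
\item[(H1)] for some $A_j\to0$ of eventually constant sign and all $x>0$,
\[
\lim_{t\to\infty}\frac{U_j(tx)/U_j(t)-x^\gamma}{A_j(t)}
=x^\gamma\int_1^xu^{\rho_j-1}\dd u;
\]
\item[(H2)] $\overline F_j(x)/\overline F_1(x)\to c_j$ as $x\to\infty$;
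\item[(H3)] $\lim_{t\downarrow0}t^{-1}P_y(\bigcup_jB_j(tx_j))$ exists for all
$x\in\R_+^d$, and for $j\ne k$, uniformly for bounded $u,v$,
\[
t^{-1}P_y\big(B_j(tu)\cap B_k(tv)\big)=\lam_{jk}(u,v)+O(t^\mu).
\]
\end{itemize}
\end{definition}

This is the model of \cite{DLP}, where (H3) appears as (4) and (6) and
$\gamma<1$ is implicit in the optimum system. Put $\theta=1/\gamma$ and
$\lam_{kk}=\min$. We use the following textbook facts
\cite[Theorems 2.3.3 and 2.3.9, Section 6.1]{HF}. The function $|A_j|$ is
regularly varying with index $\rho_j$, the ratio $U_j/U_1$ tends to $c_j^\gamma$,
and
\begin{equation}\label{eq:2rv}
U_j(tx)/U_j(t)=x^\gamma+O(|A_j(t)|)\quad\text{locally uniformly in }x>0.
\end{equation}
Each $\lam_{jk}$ is continuous, nondecreasing, homogeneous of degree one and at
most $\min(u,v)$. Finally, there is a measure $\nu$ on $\R_+^d\setminus\{0\}$,
the exponent measure, such that for all $j,k$ and $a,b>0$,
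\[
\nu(z_j>a,\ z_k>b)=H_{jk}(a,b):=\lam_{jk}(c_ja^{-\theta},c_kb^{-\theta}).
\]

\section{Functional MEEs and optimum system}

The conditional $L^1$-expectile $\bm e_\alpha$ minimizes over $x\in\R^d$ the
$P_y$-expectation of
$\alpha\|(\bm X-x)_+\|_1^2+(1-\alpha)\|(\bm X-x)_-\|_1^2$. By \cite{MRS18}, the
limit points as $\alpha\to1$ of
$\big((1-\alpha)/\overline F_1(e^1_\alpha),\,e_\alpha^2/e_\alpha^1,\dots,
e_\alpha^d/e_\alpha^1\big)$ are zeros of the following map. This fact motivates
the problem but is not used in the proofs.

\begin{definition}[Loss function]
For $\Theta=(\eta,\beta_2,\dots,\beta_d)\in(0,\infty)^d$ and $\beta_1=1$, let
$\vfi(\Theta)=\vfi(\Theta;\gamma,c,\lam)$ have coordinates
\begin{equation}\label{eq:phi}
\vfi_k=\frac{\gamma}{1-\gamma}
-\frac{\eta\beta_k^{1/\gamma}}{c_k}\sum_{j=1}^d\frac{\beta_j}{\beta_k}
+\sum_{j\ne k}\int_{\beta_j/\beta_k}^\infty
\lam_{jk}\Big(\frac{c_j}{c_k}t^{-1/\gamma},1\Big)\dd t .
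\end{equation}
The optimum problem is to minimize $\frac12\|\vfi\|^2$.
\end{definition}

Equation (10) of \cite{DLP} has $\gamma/(\gamma-1)$ as its first term. This is a
misprint, since system (8) there, which it restates, has $\gamma/(1-\gamma)$.

We work in the variable $x=\eta^\gamma(1,\beta_2,\dots,\beta_d)$. This is a
diffeomorphism of $(0,\infty)^d$, with inverse
$\Theta(x)=(x_1^\theta,x_2/x_1,\dots,x_d/x_1)$. By Fubini's theorem and
homogeneity,
\begin{equation}\label{eq:g}
g_{jk}(x):=\int(z_j-x_j)_+\ind_{\{z_k>x_k\}}\dd\nu(z)
=\int_{x_j}^\infty H_{jk}(t,x_k)\dd t
=x_k^{1-\theta}\int_{x_j/x_k}^\infty H_{jk}(t,1)\dd t .
\end{equation}
In particular $g_{jk}$ is continuously differentiable, and
$g_{kk}=c_kx_k^{1-\theta}/(\theta-1)$. Substituting in \eqref{eq:phi} gives
\begin{equation}\label{eq:Psi}
\Psi_k(x):=-c_kx_k^{1-\theta}\vfi_k(\Theta(x))
=\sum_{j=1}^d\big(x_j-g_{jk}(x)\big).
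\end{equation}

\section{Approximated optimum problem}\label{sec:est}

Let $(\bm X_i,Y_i)_{i\le n}$ be independent copies of $(\bm X,Y)$. Take
deterministic sequences $h_n\to0$, $\alpha_n\to1$ and $1\ll k_n\ll n$, and write
\[
\psi=\p(\|Y-y\|_E\le h_n),\quad N=n\psi,\quad \ab=1-\alpha_n,\quad
s=k_n/n,\quad \kappa=Ns=k_n\psi .
\]
Given a kernel $K\ge0$, let $W=K(\|Y-y\|_E/h_n)$ and define $W_i$ likewise. Set
$w_i=W_i/\sum_lW_l$ and $\hat P=\sum_iw_i\delta_{\bm X_i}$. Let $\hat F_j$ be the
marginal distribution functions of $\hat P$, and put
\[
\hat q_j(\alpha)=\inf\{x>0:\hat F_j(x)\ge\alpha\},\qquad
\hat B_j(p)=\{z:\hat F_j(z_j)>1-p\}.
\]
For fixed $\tau_1,\dots,\tau_J\in(0,1]$, not all equal to $1$, the estimators of
\cite{DLP} are
\[
\hat\gamma=\frac{\sum_i\ln\big(\hat q_1(1-\tau_i\ab)/\hat q_1(\alpha_n)\big)}
{-\sum_i\ln\tau_i},\qquad
\hat c_j=\Big(\frac{\hat q_j(\alpha_n)}{\hat q_1(\alpha_n)}\Big)^{1/\hat\gamma},
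\]
\[
\hat\lam_{jk}(u,1)=u+1-s^{-1}\hat P\big(\hat B_j(su)\cup\hat B_k(s)\big).
\]
The approximated problem is to minimize $\frac12\|\hat\vfi\|^2$, where
$\hat\vfi(\Theta)=\vfi(\Theta;\hat\gamma,\hat c,\hat\lam)$. Almost surely there
are no ties, so with $w=\max_iw_i$,
\begin{equation}\label{eq:over}
p\le\hat P(\hat B_j(p))\le p+w,\qquad 0<p<1 .
\end{equation}
In particular $\hat\lam_{jk}(u,1)\le u$.

\section{Convergence of the approximated optimum problem}\label{sec:main}

\subsection{Required assumptions}\label{sec:ass}

We need the following part of the assumptions of \cite{DLP}, and we keep their
labels. Section \ref{sec:disc} compares the two versions.
\begin{itemize}
\item[(I.1)] $N\ab\to\infty$.
\item[(I.2)] For each $j$ there is $a_j>0$ such that, uniformly over
$z\ge(1-a_j)q_j(\alpha_n)$ and $\|y'-y\|_E\le h_n$,
\[
\sqrt{N\ab}\ \frac{\ln\ab}{\ln z}\,
\ln\frac{\overline F_{j,y'}(z)}{\overline F_{j,y}(z)}\longrightarrow0 .
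\]
\item[(II.1)] For some $\zeta\in(\gamma,1]$, all $j\ne k$ and all $T>0$,
$\ \sup_{0<u\le T}u^{-\zeta}|\hat\lam_{jk}(u,1)|=O_\p(1)$.
\item[(II.3)] For some $\beta>0$ and all $j\ne k$, uniformly over
$x=(q_j(u),q_k(v))$ with $u,v\in(0,1]$,
\[
\E\big[F_{j,k,Y}(x)-F_{j,k,y}(x)\,\big|\,\|Y-y\|_E=r\big]=O(r^\beta),
\qquad r\to0 .
\]
\item[(III.1)] $K$ is bounded and supported in $[0,1]$, and
$\liminf_n\E W/\psi>0$.
\end{itemize}
The sharper of our two bounds also requires a nondegeneracy condition, which is
not in \cite{DLP}.
\begin{itemize}
\item[(ND)] No $\lam_{jk}$ with $j\ne k$ has the form $\min(au,bv)$ with $a,b>0$.
\end{itemize}
It holds whenever these functions are differentiable on $(0,\infty)^2$, and in
particular under asymptotic independence.

\subsection{Main result}

Define $\eps_n=\eps_{1,n}+\eps_{2,n}+\eps_{3,n}$, where
\begin{align*}
\eps_{1,n}&=(N\ab)^{-1/2}+\max_j|A_j(1/\ab)|,\qquad
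\eps_{2,n}=\max_j\Big|\frac{q_j(\alpha_n)}{q_1(\alpha_n)}-c_j^\gamma\Big|,\\
\eps_{3,n}&=\Big(s^\mu+\frac{h_n^\beta}{s}+\frac1\kappa\Big)^{1-\gamma/\zeta}
+\frac{1+\ind_{\{\gamma=1/2\}}|\ln\kappa|}{\sqrt\kappa}.
\end{align*}
The first two tend to zero under our assumptions. Let $\Theta^\star$ be the
theoretical optimum, and let $\hat\Theta^{(m)}$ be the $m$-th iterate of an
algorithm run on the approximated problem, at computational cost $\delta_{(m)}$.
Theorem 5.1 of \cite{DLP} asserts that
\begin{equation}\label{eq:claim}
\min(\delta_n,\delta_{(m_n)})\,\|\hat\Theta^{(m_n)}-\Theta^\star\|_1
\xrightarrow{\ \p\ }0
\end{equation}
for all deterministic $m_n\to\infty$ and all $\delta_n$ such that
\begin{equation}\label{eq:delta}
\delta_n\to\infty,\qquad\delta_n(\eps_{1,n}+s^\mu)\to0 .
\end{equation}
We prove the following.

\begin{theorem}[Corrected convergence with rate]\label{th:main}
Assume (H1)--(H3), (I.1), (I.2), (II.1), (II.3), (III.1) and $\eps_{3,n}\to0$.
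The optimum problem has a unique solution $\Theta^\star$. Let $\mathcal K$ be a
box containing it, and let $\hat\Theta_n$ be any random point of $\mathcal K$,
with optimization error
$r_n=\|\hat\vfi(\hat\Theta_n)\|-\inf_{\mathcal K}\|\hat\vfi\|$.
\begin{itemize}
\item[(i)] For every dependence structure,
$\|\hat\Theta_n-\Theta^\star\|_1^2\le Cr_n+O_\p(\eps_n)$.
\item[(ii)] Under (ND), $\|\hat\Theta_n-\Theta^\star\|_1\le Cr_n+O_\p(\eps_n)$.
\end{itemize}
In particular, under (ND), \eqref{eq:claim} holds for
$\hat\Theta^{(m_n)}=\hat\Theta_n$ whenever $\delta_n\eps_n\to0$ and
$\delta_{(m_n)}r_n\to0$ in probability. If $\hat\lam$ is replaced by its positive
part, all of this holds with $\zeta=1$ and without assuming (II.1).
\end{theorem}

\begin{remark}[About the rate]\label{rmk:rate}
If all $\rho_j<0$, then $\eps_{2,n}=O(\eps_{1,n})$ by Lemma \ref{lem:margins}. If
also $\eps_{3,n}=O(\eps_{1,n})$, every $\delta_n$ allowed by \eqref{eq:delta}
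satisfies $\delta_n\eps_n\to0$, and (ii) gives exactly the printed rate. Since
$\eps_{3,n}$ does not involve $\alpha_n$, this second condition holds for all
levels with $N\ab=O(\eps_{3,n}^{-2})$.
\end{remark}

The theorem applies to any algorithm, BFGS included, through the value of $r_n$.
For a gradient method in the variable $x$, no accuracy assumption is needed. Let
$\hat\Theta(x)$ and $\hat\Psi(x)$ be defined like $\Theta(x)$ and $\Psi(x)$, with
$(\hat\gamma,\hat c,\hat\vfi)$ in place of $(\gamma,c,\vfi)$. Let $x^\star$
satisfy $\Theta(x^\star)=\Theta^\star$.

\begin{corollary}[An explicit algorithm]\label{cor:algo}
Assume (ND) and the hypotheses of Theorem \ref{th:main}. Let $\Pi$ be the
projection onto a box $\mathcal B$ containing $x^\star$. Starting anywhere in
$\mathcal B$, set
\[
x^{(m+1)}=\Pi\big(x^{(m)}-\omega\hat\Psi(x^{(m)})\big),\qquad
\hat\Theta^{(m)}=\hat\Theta(x^{(m)}).
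\]
For each small enough $\omega>0$ there is $\varrho\in(0,1)$ such that
$\|\hat\Theta^{(m_n)}-\Theta^\star\|_1=O_\p(\eps_n+\varrho^{m_n})$. Hence
\eqref{eq:claim} holds with $\delta_{(m)}$ proportional to $m$, whenever
$m_n\to\infty$ and $\delta_n\eps_n\to0$.
\end{corollary}

The theorem follows from one deterministic and one statistical statement.

\begin{proposition}[The residual controls the error]\label{prop:det}
Under (H1)--(H3), $\vfi$ has exactly one zero $\Theta^\star$. On any box,
$\|\Theta-\Theta^\star\|_1^2\le C\|\vfi(\Theta)\|$. Under (ND), on any box,
$\|\Theta-\Theta^\star\|_1\le C\|\vfi(\Theta)\|$.
\end{proposition}

\begin{proposition}[Approximation of the system]\label{prop:stat}
Under the hypotheses of Theorem \ref{th:main}, for either version of $\hat\lam$
and any box $\mathcal K$,
$\ \Delta_n:=\sup_{\mathcal K}\|\hat\vfi-\vfi\|=O_\p(\eps_n)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:main}]
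The unique zero of $\vfi$ is the unique minimizer of the loss. Since it lies in
$\mathcal K$,
\[
\|\vfi(\hat\Theta_n)\|\le\|\hat\vfi(\hat\Theta_n)\|+\Delta_n
\le\|\hat\vfi(\Theta^\star)\|+r_n+\Delta_n\le r_n+2\Delta_n .
\]
Now apply the two propositions.
\end{proof}

\subsection{Hypothesis discussion}\label{sec:disc}

\begin{itemize}
\item Condition (I.2) is printed in \cite{DLP} with $\overline F_1$ for every
$j$. It is used there for the quantiles of every margin, so we read
$\overline F_j$.
\item Our (II.3) is weaker than the printed one. Our (III.1) follows from the
printed (I.4) and (III.1), with the usual convention $K(1)=K(1-)$. Indeed, as in
\cite{FMV}, Fubini's theorem gives
\[
\E W/\psi=K(1)-\int_0^1K'(t)\,\psi^{-1}\p(\|Y-y\|_E\le th_n)\dd t,
\]
and those conditions say that this has a positive limit.
\item We do not use the smoothness condition (3) on the copula, nor (I.3), (II.2)
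or the restriction $Nh_n^{2\beta}=O(1)$ of \cite{DLP}.
\item In \cite{DLP}, $\delta_{(m)}$ is introduced as a cost, but the proof uses
$1/\delta_{(m)}$ as an error bound. A cost does not bound an error. We therefore
either assume the accuracy, through $r_n$, or prove it, in Corollary
\ref{cor:algo}.
\item The printed (II.1) asks that $\hat\lam_{jk}(u,1)=O_\p(u^\zeta)$ as $u\to0$,
for large $n$ and some $\zeta>\gamma$. Our version is its asymptotic reading,
which permits exceptional events of vanishing probability. The next statement
shows that these must be permitted.
\end{itemize}

\begin{proposition}[The literal reading is vacuous]\label{prop:vacuous}
Under the other inference hypotheses of \cite[Theorem 5.1]{DLP}, it is impossible
that, for every fixed large $n$, $\hat\lam_{jk}(u,1)\to0$ in probability as
$u\downarrow0$.
\end{proposition}

Even the asymptotic reading is restrictive, because $\hat\lam_{jk}(0+,1)=0$
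forces $s$ to be exactly a sum of weights. This is why Theorem \ref{th:main} also
covers the positive part of $\hat\lam$.

\begin{proposition}[The printed rate fails]\label{prop:false}
There are two examples that satisfy all the inference hypotheses of
\cite[Theorem 5.1]{DLP}, with (II.1) read as in Section \ref{sec:ass}, and have
the following properties. The sequence $\delta_n=(\ln n)^{3/2}$ satisfies
\eqref{eq:delta}. If $\Theta^\star$ is interior to $\mathcal K$ and
$r_n=o_\p(1/\ln n)$, then
\[
\delta_n\|\hat\Theta_n-\Theta^\star\|_1\xrightarrow{\ \p\ }\infty .
\]
In example (a), $\eps_{2,n}=0$. In example (b), $\eps_{3,n}$ decays like a power
of $n$. Thus neither $\eps_{3,n}$ nor $\eps_{2,n}$ can be deleted from Theorem
\ref{th:main}(ii).
\end{proposition}

This covers exact minimization. It also covers any algorithm that converges to
the global minimum on $\mathcal K$, such as a search over finer and finer grids.
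For such an algorithm, choose $m_n$ so large that $r_n=o_\p(1/\ln n)$ and
$\delta_{(m_n)}\ge\delta_n$. Then \eqref{eq:claim} fails.

The examples correspond to two steps of \cite{DLP}. The proof of Lemma 7.3 there
loses the factor $n/k_n$ in passing from the empirical copula to $\hat\lam$.
Lemma 6.1 there fails for $\rho=0$, as the function $\ln t/(1+\ln t)$ shows.

\section{Proofs of Propositions \ref{prop:det} and \ref{prop:stat}}
\label{sec:props}

\begin{proof}[Proof of Proposition \ref{prop:det}]
The map $\Theta(\cdot)$ is bi-Lipschitz on compact sets. By \eqref{eq:Psi}, it is
therefore enough to prove the same statements for $\Psi$ and $x$.

\emph{Existence.} By \eqref{eq:g},
$c_kx_k^{1-\theta}/(\theta-1)\le\sum_jg_{jk}(x)\le Cx_k^{1-\theta}$. Choose $b$
large and then $a$ small. On the cube $[a,b]^d$, we then have $\Psi_k>0$ where
$x_k=b$ and $\Psi_k<0$ where $x_k=a$. A continuous map with these signs has a
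zero $x^\star$, by the Poincar\'e--Miranda theorem.

\emph{Uniqueness and the general bound.} Let $x,x'$ lie in a box and put
$v=x-x'$. For fixed $z$, let $a_k=(z_k-x_k)_+$, $I_k=\ind_{\{z_k>x_k\}}$ and
$S=\sum_ka_k$. Define $a_k',I_k',S'$ in the same way from $x'$. By convexity of
the positive part, the numbers
\[
p_k=v_kI_k'-(a_k'-a_k),\qquad p_k'=(a_k'-a_k)-v_kI_k
\]
are nonnegative. Hence
\[
\sum_kv_k(S'I_k'-SI_k)=(S'-S)^2+S'\sum_kp_k+S\sum_kp_k'
\ge\sum_k(a_k'p_k+a_kp_k').
\]
The $k$-th term on the right is nonnegative, and it equals
$(z_k-x_k')(x_k-z_k)$ when $z_k$ lies between $x_k$ and $x_k'$. Under $\nu$, the
coordinate $z_k$ has density $\theta c_kz_k^{-\theta-1}$, which is bounded below
on that interval. Since $\sum_jg_{jk}(x)=\int SI_k\dd\nu$, integration gives
\begin{equation}\label{eq:mono}
\langle\Psi(x)-\Psi(x'),v\rangle
\ge\Big(\sum_kv_k\Big)^2+C^{-1}\sum_k|v_k|^3 .
\end{equation}
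Taking $x'=x^\star$ yields $\|x-x^\star\|^2\le C\|\Psi(x)\|$, and so uniqueness.

\emph{The bound under (ND).} Put $u_j=c_jx_j^{-\theta}$. Differentiating the last
expression in \eqref{eq:g} gives the Jacobian matrix
\[
\Psi'(x)=\ind\ind^\top+H+\operatorname{diag}\Big(\sum_{j\ne k}D_{jk}\Big)_{k},
\qquad H=\big(\lam_{jk}(u_j,u_k)\big)_{j,k},
\]
where, with $r_t=(x_j/t)^\theta$,
\[
x_kD_{jk}=(\theta-1)g_{jk}-x_j\lam_{jk}(u_j,u_k)
=(\theta-1)\int_{x_j}^\infty
\big[\lam_{jk}(r_tu_j,u_k)-\lam_{jk}(r_tu_j,r_tu_k)\big]\dd t\ge0 .
\]
The matrix $H$ is the Gram matrix of $I_1,\dots,I_d$ in $L^2(\nu)$. So all three
summands of $\Psi'(x)$ are positive semidefinite.

Suppose that $v^\top\Psi'(x)v=0$, and that $v_jv_k\ne0$ for some $j\ne k$. Then
$D_{jk}=D_{kj}=0$, which means that
\[
\lam_{jk}(ru_j,u_k)=\lam_{jk}(u_j,ru_k)=r\lam_{jk}(u_j,u_k),\qquad 0<r\le1 .
\]
By homogeneity, $\lam_{jk}(a,b)=\lam_{jk}(u_j,u_k)\min(a/u_j,b/u_k)$ for all
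$a,b$. Condition (ND) forces $\lam_{jk}(u_j,u_k)=0$. Thus all off-diagonal terms
of $v^\top Hv$ vanish, and $0=v^\top Hv=\sum_ku_kv_k^2$ gives $v=0$.

So $\Psi'$ is positive definite, and by continuity it is uniformly so on boxes.
Integrating along the segment from $x^\star$ to $x$ gives
$\langle\Psi(x),x-x^\star\rangle\ge C^{-1}\|x-x^\star\|^2$, which proves the
bound.
\end{proof}

Proposition \ref{prop:stat} needs two lemmas. Both hold under the hypotheses of
Theorem \ref{th:main} and are proved in Section \ref{sec:lemmas}.

\begin{lemma}\label{lem:margins}
For fixed $\tau\in(0,1]$,
$\ \hat q_j(1-\tau\ab)/q_j(\alpha_n)=\tau^{-\gamma}+O_\p(\eps_{1,n})$.
Consequently $\hat\gamma-\gamma=O_\p(\eps_{1,n})$ and
$\hat c_j-c_j=O_\p(\eps_{1,n}+\eps_{2,n})$. If all $\rho_j<0$, then
$\eps_{2,n}=O(\eps_{1,n})$.
\end{lemma}

\begin{lemma}\label{lem:int}
For $j\ne k$, $T>0$ and either version of $\hat\lam$,
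\[
\int_0^T|\hat\lam_{jk}(u,1)-\lam_{jk}(u,1)|\,u^{-1-\gamma}\dd u
=O_\p(\eps_{3,n}).
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
For any function $f$ with $|f(u)|\le Mu^\zeta$, a change of variable gives
\begin{equation}\label{eq:sub}
\int_b^\infty f(at^{-1/g})\dd t
=ga^g\int_0^{ab^{-1/g}}f(u)u^{-1-g}\dd u .
\end{equation}
Let $(a,b,g)$ range over a compact subset of $(0,\infty)^2\times(0,\zeta)$. The
upper limit then stays in a compact subset of some $(0,T]$. Since
$\int_0^Tu^{\zeta-1-g}|\ln u|\dd u$ is bounded, the right side is Lipschitz in
$(a,b,g)$ with constant $CM$. By (II.1), it follows that
\begin{equation}\label{eq:lip}
(\Theta,\gamma',c')\mapsto\vfi(\Theta;\gamma',c',\hat\lam)
\ \text{ is Lipschitz with constant }O_\p(1)
\end{equation}
for $\Theta\in\mathcal K$ and $(\gamma',c')$ near $(\gamma,c)$. For the positive
part, (II.1) holds with $\zeta=1$ because $\hat\lam_{jk}(u,1)\le u$.

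By \eqref{eq:lip} and Lemma \ref{lem:margins},
$\hat\vfi=\vfi(\cdot\,;\gamma,c,\hat\lam)+O_\p(\eps_{1,n}+\eps_{2,n})$. By
\eqref{eq:sub} and Lemma \ref{lem:int},
$\vfi(\cdot\,;\gamma,c,\hat\lam)=\vfi+O_\p(\eps_{3,n})$. Both estimates are
uniform on $\mathcal K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:algo}]
On $\mathcal B$, the symmetric matrix $\Psi'$ has its eigenvalues in some
$[a,b]\subset(0,\infty)$. For $\omega<1/b$, the map $x\mapsto x-\omega\Psi(x)$
fixes $x^\star$ and has Lipschitz constant $\varrho=1-\omega a$ on $\mathcal B$.
The projection $\Pi$ is $1$-Lipschitz and fixes $x^\star$. By induction,
\[
\|x^{(m)}-x^\star\|\le\varrho^m\operatorname{diam}\mathcal B
+a^{-1}\sup_{\mathcal B}\|\hat\Psi-\Psi\| .
\]
By Lemma \ref{lem:margins}, $\hat\Theta(\cdot)=\Theta(\cdot)+O_\p(\eps_n)$
uniformly on $\mathcal B$. Apply Proposition \ref{prop:stat} on a box whose
interior contains $\Theta(\mathcal B)$. As $\vfi$ is Lipschitz there, the
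supremum above is $O_\p(\eps_n)$, and the result follows.
\end{proof}

\section{Auxiliary proofs and results}\label{sec:aux}

\subsection{Proofs of the lemmas of Section \ref{sec:props}}\label{sec:lemmas}

Let $Q(B)=\E[W\ind_B(\bm X)]/\E W$. This is a mixture of the laws $P_{y'}$ with
$\|y'-y\|_E\le h_n$. By (III.1), $W^2\le CW$ and $n\E W\ge N/C$. Chebyshev's
inequality shows that $\Omega_n=\{\sum_iW_i\ge n\E W/2\}$ has probability tending
to one, and on this event $w\le C/N$. For a fixed Borel set $B$,
\[
\hat P(B)-Q(B)=\frac{\sum_iW_i\big(\ind_B(\bm X_i)-Q(B)\big)}{\sum_iW_i}.
\]
The numerator is centred, with variance at most $Cn\,\E W\,Q(B)$. Therefore
\begin{equation}\label{eq:var}
\E\big[\ind_{\Omega_n}|\hat P(B)-Q(B)|\big]\le C\sqrt{Q(B)/N}.
\end{equation}

We shall use one consequence twice. Let $p,e\to0$ be deterministic with
$(Np)^{-1/2}=O(e)$, and suppose that $Q(B_j(vp))=p(v+O(e))$ uniformly for $v$
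near $1$. For such $v$, \eqref{eq:var} gives
$\E[\ind_{\Omega_n}|\hat P(B_j(vp))-vp|]\le Cpe$. By Markov's inequality, for
each fixed $M$,
\begin{equation}\label{eq:bracket}
\hat P\big(B_j((1-Me)p)\big)<p<\hat P\big(B_j((1+Me)p)\big)
\end{equation}
with probability at least $1-C/M-o(1)$, where $C$ does not depend on $M$.

\begin{proof}[Proof of Lemma \ref{lem:margins}]
Take $p=\tau\ab$ and $e=(N\ab)^{-1/2}$. By \eqref{eq:2rv}, uniformly for $v$ near
$1$,
\begin{equation}\label{eq:z}
z_v:=q_j(1-vp)=q_j(\alpha_n)\big((v\tau)^{-\gamma}+O(\eps_{1,n})\big).
\end{equation}
So $z_v\ge(1-a_j)q_j(\alpha_n)$ for large $n$, and $\ln z_v\sim\gamma|\ln\ab|$.
Condition (I.2) then gives $Q(B_j(vp))=vp(1+o(e))$, and \eqref{eq:bracket}
applies. On that event $z_{1+Me}\le\hat q_j(1-p)\le z_{1-Me}$, so \eqref{eq:z}
proves the first claim. The bounds for $\hat\gamma$ and $\hat c_j$ follow by
substitution in their definitions.

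The last claim is known (compare \cite{HJ}), and we recall the argument. Let
$\ell=\ln(U_j/U_1)$, which tends to $\gamma\ln c_j$. By \eqref{eq:2rv},
$\ell(2t)-\ell(t)=O(|A_1(t)|+|A_j(t)|)$. Since $A_i(2t)/A_i(t)\to2^{\rho_i}<1$,
summing over $t,2t,4t,\dots$ gives the same bound for $\ell(t)-\gamma\ln c_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:int}]
Drop the indices of $\lam$ and $\hat\lam$, and put $b=s^\mu+h_n^\beta/s+1/\kappa$.
For $0<u\le T$ and $v\in[1/2,2]$, let $B(u,v)=B_j(su)\cap B_k(sv)$. We also allow
$v=\infty$, with $B(u,\infty)=B_j(su)$ and $\lam(u,\infty)=u$. By (II.3),
inclusion--exclusion and (H3), $s^{-1}Q(B(u,v))=\lam(u,v)+O(b)$ uniformly. Since
$\lam(u,v)\le u$ and $1/\kappa\le b$, \eqref{eq:var} shows that
$R(u,v)=|s^{-1}\hat P(B(u,v))-\lam(u,v)|$ satisfies
\begin{equation}\label{eq:R}
\E[\ind_{\Omega_n}R(u,v)]\le C\big(b+\sqrt{u/\kappa}\big).
\end{equation}
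By (II.3) again, \eqref{eq:bracket} applies to the $k$-th coordinate with $p=s$
and $e=b+\kappa^{-1/2}$. On that event we make four comparisons.
\begin{enumerate}
\item By \eqref{eq:over}, $s\hat\lam(u,1)$ is within $2w$ of
$\hat P(\hat B_j(su)\cap\hat B_k(s))$.
\item One of the half-spaces $\hat B_j(su)$ and $B_j(su)$ contains the other.
Replacing the first by the second therefore costs at most the difference of their
$\hat P$-masses, which is at most $w+sR(u,\infty)$.
\item By \eqref{eq:bracket}, $B_k((1-Me)s)\subset\hat B_k(s)\subset
B_k((1+Me)s)$.
\item By monotonicity and homogeneity, $\lam(u,v)$ lies between $\lam(u,1)$ and
$v\lam(u,1)$. Hence $|\lam(u,1\pm Me)-\lam(u,1)|\le Meu$.
\end{enumerate}
Together they give
\[
|\hat\lam(u,1)-\lam(u,1)|\le3w/s+R(u,\infty)+R(u,1-Me)+R(u,1+Me)+Meu .
\]
As $\lam\ge0$, the same bound holds for the positive part of $\hat\lam$.

Let $\Omega_{n,M}$ be the intersection of $\Omega_n$, the event
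\eqref{eq:bracket} and the event that $|\hat\lam(u,1)|\le Mu^\zeta$ on $(0,T]$.
Then $\liminf_n\p(\Omega_{n,M})\to1$ as $M\to\infty$. By \eqref{eq:R}, for large
$n$,
\[
\E\big[\ind_{\Omega_{n,M}}|\hat\lam(u,1)-\lam(u,1)|\big]
\le C_M\min\big(u^\zeta,\ b+\sqrt{u/\kappa}\big).
\]
For $u\le1/\kappa$ we have $\sqrt{u/\kappa}\le b$. The integral of this minimum
against $u^{-1-\gamma}$ is thus at most
\[
\int_0^\infty\min(u^\zeta,2b)\,u^{-1-\gamma}\dd u
+\kappa^{-1/2}\int_{1/\kappa}^Tu^{-1/2-\gamma}\dd u .
\]
The first term equals $Cb^{1-\gamma/\zeta}$. The second is $O(\kappa^{-1/2})$ if
$\gamma<1/2$, $O(\kappa^{-1/2}\ln\kappa)$ if $\gamma=1/2$, and
$O(\kappa^{\gamma-1})=O(b^{1-\gamma/\zeta})$ if $\gamma>1/2$. Fubini's theorem
and Markov's inequality complete the proof.
\end{proof}

The proof of Theorem \ref{th:main} is now complete.

\subsection{Proofs of Propositions \ref{prop:vacuous} and \ref{prop:false}}

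\begin{proof}[Proof of Proposition \ref{prop:vacuous}]
Suppose first that $\p(W>0)<1$ for infinitely many $n$. For such large $n$,
exactly one weight is nonzero with positive probability. On that event
$\hat\lam_{jk}(u,1)=u+1-n/k_n$, which does not tend to $0$.

Otherwise $Y=y$ almost surely, since $h_n\to0$, and all weights equal $1/n$.
Condition (3) of \cite{DLP} requires continuous partial derivatives, so it
excludes the copula $\min(u,v)$. The support of $(X_j,X_k)$ therefore contains
two strictly discordant points. With positive probability, one observation is
then the largest in coordinate $j$ and the smallest in coordinate $k$. On that
event $\hat\lam_{jk}(u,1)\le u-1/k_n$ for all $u>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:false}]
\emph{The examples.} Take $d=2$, $E=\{0\}$, $K=\ind_{[0,1]}$, $h_n=1/n$ and
$\ab=n^{-2/3}$. Let $(V_1,V_2)$ have the Clayton distribution function
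$\Gamma(u,v)=(u^{-1/2}+v^{-1/2}-1)^{-2}$. Set $X_j=U_j(1/V_j)$, where
$U_1(t)=t^{1/4}-1$ and
\begin{itemize}
\item[(a)] $U_2=U_1$, and the integers $k_n\le\sqrt n$ tend to infinity slowly,
as specified below;
\item[(b)] $U_2(t)=t^{1/4}\ln t/(1+\ln t)$, and $k_n=\lfloor\sqrt n\rfloor$.
\end{itemize}
In both cases $\gamma=1/4$, $c_2=1$, $\lam(u,v)=(u^{-1/2}+v^{-1/2})^{-2}$,
$\mu=1/2$ and $A_1(t)=t^{-1/4}/4$. In (b), $\rho_2=0$ and $A_2(t)=(\ln t)^{-2}$.
Hence $\eps_{1,n}$ has order $n^{-1/6}$ in (a) and $(\ln n)^{-2}$ in (b), while
$s^\mu\le n^{-1/4}$. So \eqref{eq:delta} holds. Condition (ND) also holds, and
\eqref{eq:phi} gives
\[
\Theta^\star=\Big(\frac16+\frac I2,\ 1\Big),\qquad
I=\int_1^\infty\frac{\mathrm dt}{(1+t^2)^2}=\frac\pi8-\frac14 .
\]

\emph{The hypotheses.} The vector $\bm X$ is nonnegative and square integrable.
It is multivariate regularly varying, because its tails are equivalent and
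regularly varying and $\lam$ exists. The conditions of \cite{DLP} on the
covariate and the kernel hold trivially, with $\beta=1$. Its condition (I.3),
that $\sqrt{N\ab}\,A_1(1/\ab)$ converges, holds with limit $1/4$. Its condition
(3) follows from the continuity on $(0,1)\times[0,1]$ of
\[
\partial_u\Gamma(u,v)=\big(1+\sqrt{u/v}-\sqrt u\big)^{-3}.
\]

It remains to check (II.1). The observation with the smallest $V_1$ has
$V_1=O_\p(1/n)$. Since $\partial_u\Gamma(u,\cdot)$ is the distribution function
of $V_2$ given $V_1=u$, this observation has $V_2\le k_n/(2n)$ with probability
tending to one. Fewer than $k_n$ observations satisfy that inequality, again with
probability tending to one. By symmetry, with probability tending to one, the
largest observation in each coordinate of $\bm X$ is among the $k_n$ largest in
the other. On this event,
\begin{equation}\label{eq:steps}
\hat\lam_{jk}(u,1)=u-\frac{l_i}{k_n}\quad\text{for }
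\frac{i-1}{k_n}<u\le\frac i{k_n},\qquad l_i\in\{0,\dots,i-1\}.
\end{equation}
Here $l_i$ counts the observations that are among the $i$ largest in coordinate
$j$ but not among the $k_n$ largest in coordinate $k$. Thus
$0\le\hat\lam_{jk}(u,1)\le u$, and (II.1) holds with $\zeta=1$. Also
$\eps_{3,n}\to0$, at a polynomial rate in (b).

\emph{Reduction.} We show below that, for some $a>0$,
\begin{equation}\label{eq:lower}
\p\big(|\hat\vfi_1(\Theta^\star)|\ge a/\ln n\big)\to1 .
\end{equation}
To see that this suffices, take a small closed ball around $x^\star$ whose image
under $\Theta(\cdot)$ lies in $\mathcal K$. By \eqref{eq:mono},
$\langle\Psi(x),x-x^\star\rangle$ has a positive lower bound on its boundary. By
Proposition \ref{prop:stat}, with probability tending to one, the continuous
field $(-c_kx_k^{1-\theta}\hat\vfi_k(\Theta(x)))_k$ also points strictly outwards
there. It then has a zero in the ball by Brouwer's theorem, so
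$\|\hat\vfi(\hat\Theta_n)\|=r_n$. Now \eqref{eq:lip} gives
\[
|\hat\vfi_1(\Theta^\star)|\le r_n+O_\p(1)\,\|\hat\Theta_n-\Theta^\star\|_1 ,
\]
and \eqref{eq:lower} yields the proposition.

\emph{Proof of \eqref{eq:lower} in (a).} Let
$\hat I=\int_1^\infty\hat\lam_{21}(t^{-4},1)\dd t$. By \eqref{eq:lip} and Lemma
\ref{lem:margins}, $\hat\vfi_1(\Theta^\star)=\hat I-I+O_\p(n^{-1/6})$. On the
event \eqref{eq:steps}, writing $k$ for $k_n$,
\[
\hat I=\frac13-\sum_{i=2}^{k}\frac{l_i}{k}
\Big[\Big(\frac k{i-1}\Big)^{1/4}-\Big(\frac ki\Big)^{1/4}\Big].
\]
This belongs to a finite set of algebraic numbers that depends only on $k$. Since
$\pi$ is transcendental, the distance $\sigma_k$ from $I$ to that set is
positive. For large $n$, define $k_n$ as the largest $k\le\sqrt n$ with
$\sigma_k\ge1/\ln n$. Then $k_n\to\infty$, and \eqref{eq:lower} holds with
$a=1/2$.

\emph{Proof of \eqref{eq:lower} in (b).} Here
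$q_2(\alpha_n)/q_1(\alpha_n)=1-3/(2\ln n)+O((\ln n)^{-2})$. Lemma
\ref{lem:margins} gives $\hat\gamma=1/4+O_\p((\ln n)^{-2})$ and
$\hat c_2=1-6/\ln n+O_\p((\ln n)^{-2})$. By \eqref{eq:sub}, \eqref{eq:lip} and
Lemma \ref{lem:int},
\begin{align*}
\hat\vfi_1(\Theta^\star)
&=\int_1^\infty\frac{\mathrm dt}{(1+\hat c_2^{-1/2}t^2)^2}-I
+O_\p\big((\ln n)^{-2}\big)\\
&=-\frac6{\ln n}\int_1^\infty\frac{t^2\dd t}{(1+t^2)^3}
+O_\p\big((\ln n)^{-2}\big).\qedhere
\end{align*}
\end{proof}

\section*{Conclusion}

The rate stated in \cite{DLP} fails even for Lomax margins joined by a survival
Clayton copula. A corrected rate follows from the monotonicity of $\Psi$ and the
bound \eqref{eq:var}. It coincides with the stated rate under (ND) and the
conditions of Remark \ref{rmk:rate}. We have shown that neither added error term
can be dropped. We have not shown that the exponents in $\eps_{3,n}$ are optimal,
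or that the square root lost without (ND) is unavoidable for this estimator. Nor
do we prove global convergence of BFGS; Corollary \ref{cor:algo} supplies an
algorithm whose convergence is proved.

\end{document}
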